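# On the Optimality of Proxy Prefixes: A Proof by One Permutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries over machine learning models can be answered cheaply by ranking objects with a *proxy* instead of calling an expensive *oracle*. Ding, Amer-Yahia and Lakshmanan justify this with a theorem: under their Proxy Quality assumption, the $k$ proxy-nearest objects have the highest success probability and expected complementary rate among all answers of size $k$, for both Precision-Target (PT) and Recall-Target (RT) queries. We prove this theorem by permuting the proxy's errors once. The proof computes no probability, uses no induction or auxiliary lemma, and treats both query types and both objectives together. It also applies when the errors are only exchangeable. As a corollary, we recover the optimality of Algorithm PQA and show that one of its phases is unnecessary.

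## 1 Introduction

Searching a collection of images or patient records often means evaluating a neural network, or consulting an expert, on each object. Proxy-based systems reduce this cost by sorting objects with a cheap model and returning a prefix of the sorted list [3, 6]. This raises the question of whether some other subset would be a better answer.

Ding et al. [3, Theorem 4.1] show that no subset of the same size is better when the proxy's errors are i.i.d. Their proof replaces one object at a time. It analyzes each replacement through the distributions of neighbor counts, first for precision and then, using stochastic orders, for recall. The theorem is also a form of the *probability ranking principle* [7, 9, 10], for which there is a shorter exchange argument (§5). That argument still computes the effect of one replacement and then iterates.

*We compare the two answers in two different possible worlds that have the same distribution.* The comparison then holds outcome by outcome, and nothing has to be computed. Our contributions are the following.

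- We prove the theorem of [3] at full strength with a single permutation (§4.2).
- We derive the optimality of PQA and shorten its RT procedure (§4.3).
- We compare the proof with the original one and with the exchange argument (§5).

Complete proofs are in Appendix A. They rely on no cited result.

## 2 Problem Studied

We use the setting of [3]. Fix a finite dataset $D$, a query object and a radius $r$. Each $x\in D$ has an observed proxy distance $dist^P(x)$ and an unobserved oracle distance $dist^O(x)$ to the query object. It is an *oracle neighbor* if $dist^O(x)\le r$.

For $S\subseteq D$, let $N_S$ count the oracle neighbors in $S$, and let $\overline S=D\setminus S$. We call $N_S$ the number of *hits* of $S$ and $N_{\overline S}$ its number of *misses*. Precision and recall are

$$
M_p(S)=\frac{N_S}{|S|},\qquad M_r(S)=\frac{N_S}{N_S+N_{\overline S}}. \tag{1}
$$

We set $0/0=1$. This agrees with [3], where the empty answer meets every precision target and, by their Eq. 5, every recall target is met when there are no neighbors. Theorem 4.1 and its proof are unchanged for any other fixed value in $[0,1]$.

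A query names a measure $M$, a target $\gamma\in(0,1)$ and a failure rate $\delta$. It is a PT query if $M=M_p$ and an RT query if $M=M_r$. The other measure, $\overline M$, is the *complementary rate* (CR). The *success probability* of $S$ is

$$
PoS(S,M,\gamma)=\Pr[M(S)\ge\gamma].
$$

We call $S$ *feasible* if $PoS(S,M,\gamma)\ge1-\delta$. A feasible set is *optimal* if no feasible set has a higher expected CR.

## 3 Approach Overview

Sort $D$ by increasing proxy distance, breaking ties arbitrarily. The first $k$ objects form the *proxy prefix* $D_k$.

A competitor $S$ of size $k$ can beat $D_k$ in a particular world, because its objects may receive favorable errors. We therefore hand the errors of $S$ to $D_k$, and those of $\overline S$ to $\overline{D_k}$. This can be done so that each error inside the answer moves to an object that is at least as close, which loses no hit. Each error outside the answer moves to an object that is at least as far, which creates no miss.

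**Example 1.** Let $r=0.5$, $S=\{x_3,x_4\}$ and $D_2=\{x_1,x_2\}$. The second world below exchanges the errors of $x_1$ and $x_3$, and those of $x_2$ and $x_4$. Oracle neighbors are in bold.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| Proxy distance | 0.2 | 0.4 | 0.6 | 0.8 |
| First world: error | 0.4 | 0 | −0.2 | −0.4 |
| First world: oracle distance | 0.6 | **0.4** | **0.4** | **0.4** |
| Second world: error | −0.2 | −0.4 | 0.4 | 0 |
| Second world: oracle distance | **0** | **0** | 1.0 | 0.8 |

In the first world, $S$ has two hits and one miss, and it beats $D_2$. In the second world, $D_2$ has two hits and no miss, which is better than what $S$ achieved in the first.

## 4 Formal Analysis and Algorithms

### 4.1 Proxy Quality Assumption

**Assumption (Proxy Quality [3]).** Given the proxy distances, the errors $\epsilon_x$ in

$$
dist^O(x)=dist^P(x)+\epsilon_x,\qquad x\in D, \tag{2}
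$$

are i.i.d.

The error distribution is arbitrary and may have atoms. A *world* is a value of the vector $\epsilon=(\epsilon_x)_{x\in D}$. We write $\phi(x)=\Pr[\epsilon_x\le r-dist^P(x)]$ for the probability that $x$ is an oracle neighbor.

All probabilities are taken with the proxy distances fixed, as in [3, Eq. 2]. The theorem requires this reading. For example, take two objects with independent proxy distances uniform on $[0,1]$, and let $dist^O=1-dist^P$ and $r=1/2$. The errors are unconditionally i.i.d., yet the proxy-nearer object is a neighbor with probability $1/4$ and the other with probability $3/4$.

### 4.2 Prefix Optimality

**Theorem 4.1 (Ding et al. [3]).** *Assume Proxy Quality. Let $0\le k\le|D|$, and let $S\subseteq D$ have size $k$. For both $M\in\{M_p,M_r\}$ and every $\gamma\in(0,1)$,*

$$
PoS(S,M,\gamma)\le PoS(D_k,M,\gamma)
\qquad\text{and}\qquad
\mathbb E[\overline M(S)]\le\mathbb E[\overline M(D_k)].
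$$

The proof (§A.1) is the construction of §3 written out. It gives three extensions without further work.

- **Dependent errors.** The proof uses only that permuting the errors preserves their joint distribution. It thus covers exchangeable errors, such as i.i.d. noise plus an independent bias shared by all objects.
- **Other objectives.** By Eq. 4 in the proof, $D_k$ maximizes, among sets of size $k$, the expectation of any function of hits and misses that is nondecreasing in the former and nonincreasing in the latter. One example is the probability of meeting a precision target and a recall target simultaneously.
- **Arbitrary independent labels.** Suppose objects are neighbors independently, with any prescribed probabilities $\phi(x)$. This is the case $dist^P(x)=1-\phi(x)$, $r=1$, with errors uniform on $[0,1]$. So the theorem holds for every input that PQA can be given, sorted by decreasing $\phi$.

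### 4.3 PQA Optimality

Theorem 4.1 reduces the search for an optimal answer to the $|D|+1$ prefixes. The next statement, proved in §A.2, identifies the right one.

**Corollary 4.2.** *Assume Proxy Quality. The longest feasible prefix is optimal for a PT query, and the shortest feasible prefix is optimal for an RT query. The RT statement also holds when only nonempty answers are allowed.*

For PT queries, PQA [3, Algorithm 1] returns the longest feasible prefix. For RT queries, it finds the shortest nonempty feasible prefix by binary search, and then scans all longer prefixes for a higher expected precision. By Corollary 4.2 this scan never finds one, so the result of the binary search can be returned directly.

## 5 Comparison of Proofs

We consider two baselines.

**The original proof.** The replacement lemma of [3] first expands the tail probability of $N_S$, which settles precision. It then writes the recall probability as a sum over hit counts, compares the distribution functions of the miss counts, and applies a cited property of the usual stochastic order. Repeated replacement gives the theorem.

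**Pairwise exchange.** The shortest alternative we know uses the monotonicity condition of Natarajan et al. [9]. Write the objective as $\mathbb E[g(N_S,N_D)]$, with $g$ nondecreasing in its first argument. To replace $x\in S$ by $y\notin S$, condition on all other labels, and put $A=N_{S\setminus\{x\}}$ and $B=N_{D\setminus\{x,y\}}$. Two of the four outcomes for $x$ and $y$ contribute nothing. Weighting the other two by their probabilities and simplifying gives the gain

$$
\big(\phi(y)-\phi(x)\big)\;\mathbb E\big[g(A+1,B+1)-g(A,B+1)\big].
$$

One then constructs a sequence of replacements from $S$ to $D_k$, each with nonnegative gain.

Our proof removes the conditioning, the case analysis, the gain formula and the sequence of replacements. It does not use the probabilities $\phi(x)$ at all.

| | Original proof | Pairwise exchange | This paper |
|---|---|---|---|
| Probabilities computed | Count distributions | Outcomes of a pair | None |
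| Passage from $S$ to $D_k$ | Iterated | Iterated | One step |
| Precision and recall | Separately | Together | Together |
| Cited tool | Stochastic order | None | None |

*Table 1: Ingredients of the three proofs.*

## 6 Related Work

**Queries with proxies.** Kang et al. [6] study precision and recall targets under an oracle budget. The model used here, Theorem 4.1 and Algorithm PQA are due to Ding et al. [3]. Their sampling algorithms under the Core Set Closure assumption do not depend on this theorem, and we do not treat them.

**Probability ranking principle.** Robertson [10] examines when ranking by probability of relevance is optimal. For independent labels, Lewis [7] and Jansche [5] show that a prefix maximizes the expected F-measure, and Dai and Li [2] obtain such rules for segmentation. The closest general result is that of Natarajan et al. [9]. It covers every measure that strictly increases with hits when the answer size and the total number of positives are fixed, including some measures outside the class in §4.2.

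**Coupling and symmetry.** Comparing two distributions by building both from the same randomness is the classical coupling method [8], known in simulation as common random numbers. Symmetry and monotonicity are also the classical hypotheses under which selecting the largest observations is optimal, as in Eaton [4] and Alam [1]. We claim neither idea. Our contribution is the proof of Theorem 4.1 obtained by applying them to the proxy's errors, which we have not seen elsewhere.

## 7 Conclusion and Discussion

Proxy prefixes are optimal because the errors that favor any other answer can be reassigned to favor the prefix at least as much, without changing their distribution. This argument needs only exchangeability. Independence remains useful for computation, since PQA relies on it to decide which prefixes are feasible. With dependent errors, that test would have to be adapted to the joint distribution.

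## A Appendix

### A.1 Proof of Theorem 4.1

*Proof.* The sets $S\setminus D_k$ and $D_k\setminus S$ have the same size. Let $\pi$ be a permutation of $D$ that exchanges them and fixes every other object. It maps $S$ onto $D_k$ and $\overline S$ onto $\overline{D_k}$. Since $D_k$ holds the $k$ smallest proxy distances,

$$
\begin{aligned}
dist^P(\pi(x))&\le dist^P(x) &&\text{for } x\in S,\\
dist^P(\pi(x))&\ge dist^P(x) &&\text{for } x\notin S.
\end{aligned}\tag{3}
$$

Given a world $\epsilon$, define a second world by $\epsilon'_{\pi(x)}=\epsilon_x$, and mark its quantities with a prime. Add $\epsilon_x$ to both sides of Eq. 3. The left side becomes the oracle distance of $\pi(x)$ in $\epsilon'$, and the right side becomes that of $x$ in $\epsilon$. Counting the distances that are at most $r$ gives

$$
N'_{D_k}\ge N_S,\qquad N'_{\overline{D_k}}\le N_{\overline S}. \tag{4}
$$

At a fixed answer size, more hits and fewer misses cannot lower either ratio in Eq. 1. Hence $M(S)\le M'(D_k)$ and $\overline M(S)\le\overline M{}'(D_k)$ for every $\epsilon$. The errors are i.i.d., so $\epsilon'$ has the same distribution as $\epsilon$, and

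$$
\begin{aligned}
\Pr[M(S)\ge\gamma]&\le\Pr[M'(D_k)\ge\gamma]=\Pr[M(D_k)\ge\gamma],\\
\mathbb E[\overline M(S)]&\le\mathbb E[\overline M{}'(D_k)]=\mathbb E[\overline M(D_k)].\qquad\square
\end{aligned}
$$

### A.2 Proof of Corollary 4.2

*Proof.* A feasible prefix exists: $\varnothing$ for PT queries and $D$ for RT queries. If $S$ is feasible, then by Theorem 4.1 the prefix $D_{|S|}$ is feasible and has at least the same expected CR. It is nonempty whenever $S$ is. So it suffices to compare feasible prefixes.

For PT queries, the CR is recall. In every world, $M_r(D_k)$ is nondecreasing in $k$, because the prefixes are nested and the denominator does not depend on $k$. Thus the longest feasible prefix is optimal.

For RT queries, the CR is precision. Its expectation is $1$ for $k=0$, and for $k\ge1$ it is

$$
\mathbb E[M_p(D_k)]=\frac1k\sum_{x\in D_k}\phi(x).
$$

The values $\phi(x)$ are at most $1$ and nonincreasing along the proxy order, so this expectation is nonincreasing in $k$. Thus the shortest feasible prefix is optimal, and the shortest nonempty one is optimal among nonempty answers. $\square$
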